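# Michel–Penot Multiplier Rules without Qualification Conditions for Programs with Arbitrary Planar Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional programs with locally Lipschitz data in which finitely many pairs of functions must take values in arbitrary closed subsets of the plane. Mathematical programs with equilibrium constraints (MPECs) in complementarity form are a special case. We show that such a constraint system either has an abnormal multiplier or satisfies an error bound up to a remainder of higher order. This gives a Fritz John M-stationary condition with no qualification condition. It uses Mordukhovich normals to the sets, the Michel–Penot subdifferential for the pairs, and the smaller linear subdifferential for the objective and the inequalities. Dimension two is sharp: the rule fails for two constraints with values in a closed subset of $\mathbb R^3$, even for everywhere differentiable Lipschitz data.

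*Keywords:* Necessary optimality conditions, M-stationarity, Michel–Penot subdifferential, error bounds

*2020 Mathematics Subject Classification:* 90C30, 90C33, 90C46, 49J52

## 1. Introduction

In its complementarity form, a mathematical program with equilibrium constraints (MPEC) requires finitely many pairs $(G_i(z),H_i(z))$ to lie in the planar set
$$\mathcal C=\{(a,b): a\ge0,\ b\ge0,\ ab=0\};$$
see [7] for background. Other closed planar sets describe switching constraints, vanishing constraints, and monotone or nonmonotone friction laws. The usual constraint qualifications of nonlinear programming are unsuitable for such problems. One therefore looks for M-stationary conditions [11], in which the multipliers are Mordukhovich normals to the sets.

Ye [19] and Flegel and Kanzow [3] proved M-stationary conditions for MPECs with smooth constraints. Harder [5] obtained finer sign conditions in the smooth case under a Guignard-type qualification. For Lipschitz data, Fritz John conditions are available in terms of the Mordukhovich subdifferential; see [9] and Ye and Zhang [20]. That subdifferential can be large at a point of differentiability, whereas the Michel–Penot subdifferential [8] reduces there to the gradient. In general neither contains the other.

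Multiplier rules that reduce to gradients in this way go back to Halkin [4], who used Brouwer's theorem. Ioffe [6] proved a Michel–Penot rule for equalities, inequalities and a convex set, and Ye [17, 18] treated mixtures of differentiable and Lipschitz data. Nonconvex sets are a real obstacle. Using an example of Bressan [1] in $\mathbb R^4$, Sussmann [14] showed that maximum principles of this type can fail with the Clarke or the Mordukhovich normal cone.

The work closest to ours is that of Movahedian and Nobakhtian [10]. Building on Treiman's linear subdifferential [15, 16], they proved a Fritz John M-stationary condition with Michel–Penot subdifferentials for Lipschitz MPECs [10, Theorem 5.3]. Their hypothesis is the distance intersection property (DIP), a local error bound for the intersection of the constraint sets. They also proved a Karush–Kuhn–Tucker (KKT) version under calmness [10, Theorem 5.8].

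We show that the Fritz John condition needs neither (DIP) nor the complementarity structure. For locally Lipschitz data on $\mathbb R^n$, it holds for any finite number of constraints $F_i(z)\in D_i$ with **arbitrary closed sets $D_i$ in the line or the plane** (Theorems 3.9 and 5.1). The objective and the inequalities enter through the linear subdifferential, which lies in both subdifferentials mentioned above. Closed convex sets and their boundaries may be added in any dimension. Arbitrary closed sets in $\mathbb R^3$ may not: two such constraints already give a counterexample.

As in [4], the proof uses Brouwer's theorem. The new ingredient is a family of ascent paths inside an arbitrary closed planar set that depends continuously on the multiplier. It exists because each component of the complement of a closed cone in the plane is either convex or the complement of a pointed convex cone.

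Section 2 collects definitions and two lemmas on subdifferentials. Section 3 constructs the ascent paths and derives the error bound and the multiplier rule. Section 4 shows by examples that the rule fails in dimension three, and that it fails with the linear normal cone. Section 5 gives the Fritz John and KKT conditions for MPECs.

## 2. Preliminaries

All norms are Euclidean. We write $\mathbb B$ for the closed unit ball, $\mathbb B(x,\rho)=x+\rho\mathbb B$, $d_D$ for the distance to a set $D$, and $P^\circ$ for the polar of a cone $P$. The proximal subdifferential, the Mordukhovich subdifferential and the Mordukhovich normal cone are denoted by $\partial_P$, $\partial_M$ and $N_M$.

The following facts are in [13, Chapters 6, 8 and 10]. Part (d) is due to Rockafellar [12].

**Theorem 2.1.** *Let $D$ be closed, $\bar y\in D$ and $N=N_M(D;\bar y)$. Let all functions be locally Lipschitz.*

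(a) *The graph of $N_M(D;\cdot)$ is closed, and $\partial_Md_D(\bar y)\subseteq N$.*

(b) *If $\bar y$ is a local minimizer of $\varphi$ on $D$, then $0\in\partial_M\varphi(\bar y)+N$.*

(c) *One has $\partial_M(\varphi+\psi)\subseteq\partial_M\varphi+\partial_M\psi$. For a sum of functions of separate variables, $\partial_M$ is the product of their subdifferentials. Moreover,*
$$\partial_M(\theta\circ\Phi)(x)\subseteq\bigcup\{\partial_M\langle\lambda,\Phi\rangle(x):\lambda\in\partial_M\theta(\Phi(x))\}.$$

(d) *If $v\in\operatorname{int}N^\circ$, there is $\varepsilon>0$ such that $y+\tau v'\in D$ for all $y\in D\cap\mathbb B(\bar y,\varepsilon)$, $v'\in\mathbb B(v,\varepsilon)$ and $\tau\in[0,\varepsilon]$.*

**Definition 2.2 ([8]).** For a locally Lipschitz function $\varphi$, put
$$\varphi^\diamond(\bar x;v)=\sup_e\limsup_{t\downarrow0}\frac{\varphi(\bar x+te+tv)-\varphi(\bar x+te)}t.$$
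The Michel–Penot subdifferential is $\partial_\diamond\varphi(\bar x)=\{\xi:\langle\xi,v\rangle\le\varphi^\diamond(\bar x;v)\text{ for all }v\}$.

The function $\varphi^\diamond(\bar x;\cdot)$ is sublinear. One has $\partial_\diamond(\varphi+\psi)\subseteq\partial_\diamond\varphi+\partial_\diamond\psi$ and $\partial_\diamond(c\varphi)=c\,\partial_\diamond\varphi$ for all real $c$. At a point of differentiability, $\partial_\diamond\varphi=\{\nabla\varphi\}$.

**Definition 2.3 ([15, 16]).** Let $\varphi$ be locally Lipschitz. Consider the limits of sequences $\xi^\nu$ for which there are $x^\nu\to\bar x$, $x^\nu\ne\bar x$, and $a,\delta>0$ such that
$$\varphi(x^\nu+u)\ge\varphi(x^\nu)+\langle\xi^\nu,u\rangle-\frac{a\|u\|^2}{\|x^\nu-\bar x\|}\qquad\text{for }\|u\|\le\delta\|x^\nu-\bar x\|.$$
The linear subdifferential $\partial_l\varphi(\bar x)$ is the closure of the set formed by these limits and $\partial_P\varphi(\bar x)$. The linear normal cone is $N_l(D;\bar y)=\operatorname{cl}\bigcup_{c\ge0}c\,\partial_ld_D(\bar y)$; compare [10, Theorem 2.6].

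By [15], $\partial_l\varphi\subseteq\partial_M\varphi\cap\partial_\diamond\varphi$. Consequently $N_l\subseteq N_M$.

**Lemma 2.4.** *Let $F:\mathbb R^n\to\mathbb R^K$ be locally Lipschitz, and put $\pi(\mu,v)=\langle\mu,F\rangle^\diamond(\bar z;v)$. Then $\pi$ is continuous. Given $R,\varepsilon>0$, for all sufficiently small $t>0$ one has*
$$\langle\mu,F(\bar z+te+tv)-F(\bar z+te)\rangle\le t\pi(\mu,v)+\varepsilon t\qquad\text{whenever }\|\mu\|,\|e\|,\|v\|\le R.$$

**Proof.** Let $q_t(\mu,e,v)$ be the left side divided by $t$. On bounded sets, the functions $q_t$ have a common Lipschitz constant for small $t$. The constant with respect to $(\mu,v)$ does not depend on $e$, so $\pi$ is locally Lipschitz. By definition, $\limsup_{t\downarrow0}q_t\le\pi$ at each point. Applying this on a sufficiently fine finite net gives the uniform estimate. □

Given $t_\nu\downarrow0$, the maps
$$\varphi_\nu(x)=\frac{\varphi(\bar x+t_\nu x)-\varphi(\bar x)}{t_\nu}$$
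associated with a locally Lipschitz map $\varphi$ have a locally uniformly convergent subsequence, by the Arzelà–Ascoli theorem. Its limit $\tilde\varphi$ is Lipschitz. We call it a *blow-up* of $\varphi$ at $\bar x$.

**Lemma 2.5.** *If $\tilde\varphi$ is a blow-up at $\bar x$ of a real locally Lipschitz function $\varphi$, then $\partial_M\tilde\varphi(0)\subseteq\partial_l\varphi(\bar x)$.*

**Proof.** The right side is closed, so it suffices to show that it contains each $\xi\in\partial_P\tilde\varphi(x_0)$, for every $x_0$. Choose $a,\eta>0$ such that $x_0$ is the unique minimizer of
$$\tilde\varphi(x)-\langle\xi,x\rangle+a\|x-x_0\|^2$$
on $\mathbb B(x_0,2\eta)$. Let $x_\nu$ be a minimizer when $\tilde\varphi$ is replaced by $\varphi_\nu$. Then $x_\nu\to x_0$ and $\xi^\nu:=\xi-2a(x_\nu-x_0)\to\xi$.

Put $z^\nu=\bar x+t_\nu x_\nu$. For large $\nu$, minimality gives
$$\varphi(z^\nu+u)\ge\varphi(z^\nu)+\langle\xi^\nu,u\rangle-a\|u\|^2/t_\nu\qquad\text{for }\|u\|\le\eta t_\nu.$$
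If $z^\nu=\bar x$ infinitely often, then $\xi\in\operatorname{cl}\partial_P\varphi(\bar x)$. Otherwise Definition 2.3 applies, because $\|z^\nu-\bar x\|\le(\|x_0\|+2\eta)t_\nu$. □

## 3. Constraint qualifications

We begin with a property of a single set, which will turn out to be automatic in the plane.

**Definition 3.1.** A closed set $D\subseteq\mathbb R^k$ has the *continuous ascent property* (CAP) at $\bar y\in D$ if the following holds. For each compact $E\subseteq\mathbb B\setminus N_M(D;\bar y)$ there are $M,\rho>0$ such that every $y\in D\cap\mathbb B(\bar y,\rho)$ admits a continuous map $\Gamma:E\times[0,\rho]\to D$ with
$$\|\Gamma(\mu,\tau)-y\|\le M\tau,\qquad\langle\mu,\Gamma(\mu,\tau)-y\rangle\ge\tau/M.\tag{1}$$

For a convex family of vectors $\mu$, one path suffices. The argument is a variant of the decrease principle of [2].

**Lemma 3.2.** *Let $D\subseteq\mathbb R^k$ be closed and $\bar y\in D$. Let $Q$ be a nonempty compact convex set disjoint from $N_M(D;\bar y)$. There are $M,\rho>0$ such that each $y\in D\cap\mathbb B(\bar y,\rho)$ is the initial point of an $M$-Lipschitz path $\gamma:[0,\rho]\to D$ satisfying*
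$$\langle\mu,\gamma(\tau)-y\rangle\ge\tau\qquad\text{for all }\mu\in Q,\ \tau\in[0,\rho].$$

**Proof.** By Theorem 2.1(a) and compactness, there are $c,\rho_0>0$ such that the distance between $Q$ and $N_M(D;x)$ exceeds $c$ for all $x\in D\cap\mathbb B(\bar y,\rho_0)$. Put $M=1/c$ and $\rho=\rho_0/(1+M)$.

Let $x\in D$ and $\sigma>0$ satisfy $\|x-\bar y\|+M\sigma\le\rho_0$. Define
$$\psi(u)=\max_{\mu\in Q}\,(\sigma-\langle\mu,u-x\rangle),$$
and let $x'$ minimize $\max\{\psi(u),0\}+c\|u-x\|$ over $u\in D$. Comparison with $u=x$ gives $\|x'-x\|\le M\sigma$. If $\psi(x')>0$, Theorem 2.1(b) yields $0\in-Q+c\mathbb B+N_M(D;x')$, contrary to the choice of $c$. Hence $\langle\mu,x'-x\rangle\ge\sigma$ for all $\mu\in Q$.

Starting at $y$, perform this step $\nu$ times with $\sigma=\rho/\nu$, and interpolate linearly. The resulting path on $[0,\rho]$ is $M$-Lipschitz, satisfies the required inequality, and stays within $M\rho/\nu$ of $D$. A subsequence converges uniformly as $\nu\to\infty$, and its limit is the desired path. □

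We shall also use the following consequence of a partition of unity.

(S) *Let $E$ be compact and $X$ convex. If for each $\mu\in E$ there is $v\in X$ with $\langle\mu,v\rangle>0$, then there are $c>0$ and a continuous map $v:E\to X$ with $\langle\mu,v(\mu)\rangle\ge c$ on $E$.*

**Theorem 3.3.** *Every closed subset of $\mathbb R$ or $\mathbb R^2$ has* (CAP) *at each of its points.*

**Proof.** Put $N=N_M(D;\bar y)$, and let $E\subseteq\mathbb B\setminus N$ be compact. The components of $\mathbb R^k\setminus N$ are open and disjoint. Thus $E$ meets only finitely many of them, and meets each in a compact set. We can construct $\Gamma$ on these pieces separately, so we assume that $E$ lies in one component $O$.

If $O$ is convex, apply Lemma 3.2 to $Q=\operatorname{co}E\subseteq O$ and put $\Gamma(\mu,\tau)=\gamma(\tau)$.

Suppose that $O$ is not convex. Since $N$ is a closed cone containing $0$, we have $k=2$, and $O$ is either the punctured plane or an open sector wider than a half-plane. Therefore $P=\mathbb R^2\setminus O$ is a pointed closed convex cone containing $N$. It follows that
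$$\emptyset\ne\operatorname{int}P^\circ\subseteq\operatorname{int}N^\circ.$$
No $\mu\in E$ lies in $P=P^{\circ\circ}$, so (S) applies with $X=\operatorname{int}P^\circ$. Put $\Gamma(\mu,\tau)=y+\tau v(\mu)$. By Theorem 2.1(d) and compactness of $v(E)$, there is $\rho>0$ such that this point lies in $D$ for all $y\in D\cap\mathbb B(\bar y,\rho)$, $\mu\in E$ and $\tau\in[0,\rho]$.

In both cases (1) holds with a constant $M$ independent of $y$. □

Some sets have the property in every dimension.

**Proposition 3.4.** *A closed set $D\subseteq\mathbb R^k$ has* (CAP) *at $\bar y\in D$ in each of the following cases:*

(a) *every point near $\bar y$ has a unique nearest point in $D$, as happens when $D$ is convex;*

(b) *$D$ is the boundary of a closed convex set $C$.*

**Proof.** Put $N=N_M(D;\bar y)$, let $E\subseteq\mathbb B\setminus N$ be nonempty and compact, and let $\delta=\min_Ed_N>0$. By Theorem 2.1(a), for all $x\in D$ close enough to $\bar y$,
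$$d_N(\zeta)\le\delta/2\qquad\text{for all }\zeta\in N_M(D;x)\cap\mathbb B.\tag{2}$$
Below, $y\in D$ is close to $\bar y$ and $\tau>0$ is small. We set $\Gamma(\mu,0)=y$.

(a) Let $x=\Gamma(\mu,\tau)$ be the point of $D$ nearest to $y+\tau\mu$. Uniqueness makes $\Gamma$ continuous. From $\|x-y-\tau\mu\|\le\tau\|\mu\|$ we obtain
$$\|x-y\|\le2\tau,\qquad\|x-y\|^2\le2\tau\langle\mu,x-y\rangle.$$
The vector $\mu-(x-y)/\tau$ lies in $N_M(D;x)\cap\mathbb B$. So (2) gives $\|x-y\|\ge\tau\delta/2$, and hence $\langle\mu,x-y\rangle\ge\tau\delta^2/8$.

(b) If $\operatorname{int}C=\emptyset$, then $D=C$ and (a) applies. Otherwise take interior points $x_\nu\to y$ of $C$, with nearest points $y_\nu\in D$. The ball with center $x_\nu$ passing through $y_\nu$ lies in $C$. Hence $y_\nu-x_\nu$ is normal to $C$ at $y_\nu$, while its negative is a proximal normal to $D$. Normalizing and passing to a limit, we find a unit vector $\zeta$ normal to $C$ at $y$ with $-\zeta\in N_M(D;y)$.

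Put $p(\mu)=\mu-\min\{\langle\mu,\zeta\rangle,0\}\zeta$. Then $\|p(\mu)\|\le1$ and $\langle\zeta,p(\mu)\rangle\ge0$, so $y+\tau p(\mu)\notin\operatorname{int}C$. Applying (2) to $\mu-p(\mu)$ gives
$$\langle\mu,p(\mu)\rangle=\|p(\mu)\|^2\ge\delta^2/4.$$

Every normal to $C$ at $\bar y$ lies in $N$. Thus (S), with $X=\operatorname{int}C-\bar y$, gives a continuous $u:E\to\operatorname{int}C$, independent of $y$, with $\langle\mu,u(\mu)-y\rangle\ge c/2$ for $y$ near $\bar y$.

The segment from the interior point $y+\tau(u(\mu)-y)$ to $y+\tau p(\mu)$ meets $D$ in exactly one point. Call it $\Gamma(\mu,\tau)$. Both endpoints satisfy the estimates (1) for a suitable $M$, so this point does too. Continuity follows from uniqueness when $\tau>0$, and from (1) at $\tau=0$. □

Now consider the problem
$$(P)\qquad\min f(z)\quad\text{subject to}\quad g(z)\le0,\qquad F_i(z)\in D_i,\quad i=1,\dots,r.$$
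Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $F_i:\mathbb R^n\to\mathbb R^{k_i}$ are locally Lipschitz, and the sets $D_i\subseteq\mathbb R^{k_i}$ are closed. Write
$$F=(F_1,\dots,F_r),\qquad D=D_1\times\dots\times D_r\subseteq\mathbb R^K,\qquad\Omega=F^{-1}(D).$$
For a given $\bar z\in\Omega$, put $\bar y=F(\bar z)$, $N_i=N_M(D_i;\bar y_i)$ and $N=N_1\times\dots\times N_r$.

**Definition 3.5.** The system $F(z)\in D$ has a *first-order error bound* at $\bar z$ if there is $\kappa>0$ such that
$$d_\Omega(z)\le\kappa\,d_D(F(z))+o(\|z-\bar z\|)\qquad\text{as }z\to\bar z.\tag{3}$$

For $F(z)=(z,\dots,z)$, inequality (3) without the remainder is (DIP) for the sets $D_1,\dots,D_r$. Example 5.4 shows that the remainder cannot be omitted in the next theorem.

**Theorem 3.6.** *Let each $D_i$ have* (CAP) *at $\bar y_i$, and suppose that*
$$\mu\in N,\quad0\in\partial_\diamond\langle\mu,F\rangle(\bar z)\quad\Longrightarrow\quad\mu=0.\tag{4}$$
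*Then the system $F(z)\in D$ has a first-order error bound at $\bar z$.*

**Proof.** Let $S$ be the unit sphere of $\mathbb R^K$, and let $\pi$ be as in Lemma 2.4.

*Step 1: Choice of directions.* By (4) and positive homogeneity, the relatively open sets $\{\mu\in S:\pi(\mu,v)<-1\}$, $v\in\mathbb R^n$, cover $N\cap S$. Take a finite subcover and add the set $S\setminus N$, to which we assign the vector $0$. Since $\pi(\mu,\cdot)$ is convex, a subordinate partition of unity gives a continuous map $v:S\to\mathbb R^n$ with
$$\pi(\mu,v(\mu))<-1\qquad\text{for }\mu\in N\cap S.$$

The compact set $S'=\{\mu\in S:\pi(\mu,v(\mu))\ge-1\}$ is disjoint from $N$. Choose $\delta>0$ such that $\max_id_{N_i}(\mu_i)\ge2\delta$ on $S'$, and put
$$w_i(\mu)=\max\{d_{N_i}(\mu_i)-\delta,0\}\in[0,1].$$
Since $\sum_iw_i\ge\delta$ on $S'$, there is $b>0$ with
$$\pi(\mu,v(\mu))-b\sum_iw_i(\mu)\le-1\qquad\text{for all }\mu\in S.\tag{5}$$
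Let $M,\rho$ be common constants in (CAP) for the compact sets $E_i=\{\mu_i\in\mathbb B:d_{N_i}(\mu_i)\ge\delta\}$. Put $\kappa=1+\max_S\|v\|$.

*Step 2: Construction of a feasible point.* Fix $\varepsilon\in(0,1)$ and a Lipschitz constant $L$ of $F$ near $\bar z$. For $z\ne\bar z$ near $\bar z$, let $y\in D$ be nearest to $F(z)$, and set
$$t=\|z-\bar z\|,\qquad\tau=\|F(z)-y\|+2\varepsilon t.$$
Then $\|y-\bar y\|\le2Lt$ and $\tau\le(L+2)t$. For all sufficiently small $t$ we therefore have $\|y-\bar y\|\le\rho$ and $bM\tau\le\rho$. Lemma 2.4, applied with $e=(z-\bar z)/t$ and the directions $(\tau/t)v(\mu)$, also gives
$$\langle\mu,F(z+\tau v(\mu))-F(z)\rangle\le\tau\pi(\mu,v(\mu))+\varepsilon t\qquad\text{for all }\mu\in S.\tag{6}$$

Let $\Gamma_i$ be the map provided by (CAP) for the point $y_i$. For $(\mu,s)\in S\times[0,1]$ define
$$Y_i(\mu,s)=\begin{cases}\Gamma_i\big(\mu_i,\,sbM\tau w_i(\mu)\big),&d_{N_i}(\mu_i)\ge\delta,\\ y_i,&d_{N_i}(\mu_i)\le\delta.\end{cases}$$
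The two formulas agree where both apply. Thus $Y=(Y_1,\dots,Y_r)$ is continuous, takes values in $D$, and satisfies $Y(\mu,0)=y$. Consequently
$$\Theta(s\mu)=F(z+s\tau v(\mu))-Y(\mu,s)$$
defines a continuous map $\Theta:\mathbb B\to\mathbb R^K$. For $\mu\in S$, relations (1), (6) and (5) yield
$$\begin{aligned}\langle\mu,\Theta(\mu)\rangle&\le\tau\pi(\mu,v(\mu))+\varepsilon t+\|F(z)-y\|-b\tau\sum_iw_i(\mu)\\&\le-\tau+\varepsilon t+\|F(z)-y\|=-\varepsilon t<0.\end{aligned}$$

If $\Theta$ had no zero, Brouwer's theorem would give a fixed point $\mu\in S$ of $\Theta/\|\Theta\|$, and then $\langle\mu,\Theta(\mu)\rangle>0$. So $\Theta(s\mu)=0$ for some $(\mu,s)$, which means that $z+s\tau v(\mu)\in\Omega$. Hence
$$d_\Omega(z)\le\kappa\tau=\kappa\,d_D(F(z))+2\kappa\varepsilon\|z-\bar z\|.$$
Since $\kappa$ does not depend on $\varepsilon$, this proves (3). □

We now pass to multipliers. Two inclusions will occur:
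$$0\in\partial_l\big(\lambda_0f+\langle\lambda,g\rangle\big)(\bar z)+\partial_\diamond\langle\mu,F\rangle(\bar z),\tag{7}$$
$$0\in\partial_l\big(\lambda_0f+\langle\lambda,g\rangle+\langle\mu,F\rangle\big)(\bar z).\tag{8}$$
The next lemma shows that the usual exact penalty argument tolerates the remainder in (3).

**Lemma 3.7.** *Let $\bar z\in\Omega$, $g(\bar z)=0$ and $c>0$, and let $\omega:\mathbb R^{1+m}\to\mathbb R$ be sublinear. Suppose that*
$$\omega\big(f(z)-f(\bar z),g(z)\big)+c\sum_id_{D_i}(F_i(z))\ge-o(\|z-\bar z\|).$$
*Then there are $(\lambda_0,\lambda)\in\partial_M\omega(0)$ and $\mu_i\in N_l(D_i;\bar y_i)$ satisfying both* (7) *and* (8).

**Proof.** Along one sequence $t_\nu\downarrow0$, take blow-ups $\tilde f,\tilde g,\tilde F$ at $\bar z$ and blow-ups $\tilde d_i$ of $d_{D_i}$ at $\bar y_i$. Substitute $z=\bar z+t_\nu x$ in the hypothesis, divide by $t_\nu$, and pass to the limit. This gives
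$$\omega(\tilde f(x),\tilde g(x))+c\sum_i\tilde d_i(\tilde F_i(x))\ge0\qquad\text{for all }x\in\mathbb R^n,$$
with equality at $x=0$. By Theorem 2.1(b) and (c), there are $(\lambda_0,\lambda)\in\partial_M\omega(0)$ and $\mu_i\in c\,\partial_M\tilde d_i(0)$ such that
$$0\in\partial_M\big(\lambda_0\tilde f+\langle\lambda,\tilde g\rangle+\langle\mu,\tilde F\rangle\big)(0).$$
Lemma 2.5 gives (8) and $\mu_i\in N_l(D_i;\bar y_i)$. To obtain (7), split off $\langle\mu,\tilde F\rangle$ by the sum rule, apply Lemma 2.5 to both terms, and use $\partial_l\subseteq\partial_\diamond$. □

**Theorem 3.8.** *Let $\bar z$ be a local minimizer of $(P)$ at which* (3) *holds. Then there are $\lambda_0\ge0$, $\lambda\in\mathbb R^m_+$ and $\mu_i\in N_l(D_i;\bar y_i)$ satisfying* (7), (8) *and*
$$\lambda_0+\sum_j\lambda_j=1,\qquad\langle\lambda,g(\bar z)\rangle=0.$$

**Proof.** Discard the inactive inequalities and give them zero multipliers. The function
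$$\varphi=\max\{f-f(\bar z),g_1,\dots,g_m\}$$
is nonnegative on $\Omega$ near $\bar z$. If $L>0$ is a local Lipschitz constant of $\varphi$, then $\varphi+Ld_\Omega\ge0$ near $\bar z$. By (3), Lemma 3.7 applies with $c=L\kappa$ and $\omega(a)=\max_ja_j$. The set $\partial_M\omega(0)$ is the unit simplex. □

We can now prove the main result.

**Theorem 3.9.** *Let $\bar z$ be a local minimizer of $(P)$, with locally Lipschitz data. Suppose that each $D_i$ is an arbitrary closed subset of $\mathbb R$ or $\mathbb R^2$, or is as in Proposition* 3.4 *at $F_i(\bar z)$. Then there are*
$$\lambda_0\ge0,\qquad\lambda\in\mathbb R^m_+,\qquad\mu_i\in N_M(D_i;F_i(\bar z)),$$
*not all zero, such that $\langle\lambda,g(\bar z)\rangle=0$ and*
$$0\in\partial_l\big(\lambda_0f+\langle\lambda,g\rangle\big)(\bar z)+\partial_\diamond\Big(\sum_{i=1}^r\langle\mu_i,F_i\rangle\Big)(\bar z).$$

**Proof.** If (4) fails, the conclusion holds with $\lambda_0=0$ and $\lambda=0$. Suppose that (4) holds. Each $D_i$ has (CAP) by Theorem 3.3 or Proposition 3.4, so Theorem 3.6 gives (3). Now apply Theorem 3.8 and the inclusion $N_l\subseteq N_M$. □

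**Remark 3.10.** An equality constraint is the case $D_i=\{0\}$. A constraint $z\in U$, with $U$ closed and convex, is the case $F_i(z)=z$, $D_i=U$; by (7), its multiplier cannot be the only nonzero one. Thus Theorem 3.9 contains the finite-dimensional case of Ioffe's rule [6]. Taking for $D_i$ the boundary of $\mathbb R^k_+$ covers vertical complementarity constraints $\min_{j\le k}G_{ij}(z)=0$.

## 4. Examples

The first example shows that the dimension bound in Theorem 3.9 is sharp.

**Example 4.1.** Put $a_j=16^{-j}$ for $j\ge1$, and define open helical tubes
$$W_j=\big\{(\varrho\cos\theta,\varrho\sin\theta,y_3):\ \theta\in\mathbb R,\ |\varrho-a_j|+|y_3-a_j\theta|<a_j/4\big\}.$$
Their closures lie in the disjoint shells $3a_j/4\le\varrho\le5a_j/4$. The set
$$A=\mathbb R^3\setminus\bigcup_jW_j$$
is closed and contains the vertical axis. We claim that
$$\|(\zeta_1,\zeta_2)\|\le\tfrac53|\zeta_3|\qquad\text{for all }\zeta\in N_M(A;0).\tag{9}$$

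It suffices to verify this inequality for proximal normals at boundary points of $A$. Such a point lies on the axis or on the boundary of some $W_j$. Around a point of the axis, $A$ contains horizontal circles of radii $2a_j\to0$. Hence proximal normals there have $\zeta_1=\zeta_2=0$.

Near a boundary point of $W_j$, use the smooth coordinates $\xi=\varrho-a_j$, $\eta=y_3-a_j\theta$ and $\theta$. Only one branch of $\theta$ is relevant, since successive turns are $2\pi a_j$ apart. Locally $A=\{|\xi|+|\eta|\ge a_j/4\}$. A proximal normal therefore has the form $\zeta=\alpha\nabla\xi+\beta\nabla\eta$ with $|\alpha|=|\beta|$; at the four reentrant edges both coefficients vanish. So $\zeta_3=\beta$ and
$$\zeta_1^2+\zeta_2^2=\alpha^2+\beta^2a_j^2/\varrho^2\le\tfrac{25}9\beta^2.$$
This proves (9).

Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and has support in $(3/4,3)$. Define
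$$\Phi(s,t)=(0,0,t)+\sum_{j\ge1}\chi(4^j|s|)\,a_j\big(\cos(t/a_j),\sin(t/a_j),0\big).$$
At most one summand is nonzero at any point, and
$$\|\Phi(s,t)-(0,0,t)\|\le2s^2.$$
For $s\ne0$, the map is smooth with bounded first derivatives. Hence $\Phi$ is Lipschitz and everywhere differentiable, and its derivative at the origin is $(s,t)\mapsto(0,0,t)$. Moreover,
$$\Phi(s,t)\in W_j\qquad\text{whenever }4^{-j}\le|s|\le2\cdot4^{-j}.\tag{10}$$

Consider the problem in the variables $(s,t_1,t_2)$:
$$\min s\quad\text{subject to}\quad\Phi(s,t_1)\in A,\qquad\Phi(2s,t_2)\in A.$$
By (10), the two constraints together exclude $4^{-j}/2\le|s|\le2\cdot4^{-j}$ for every $j\ge1$. Thus each feasible point with $|s|\le1/2$ has $s=0$, and the origin is a local minimizer.

At the origin, (7) reads
$$\big(\lambda_0,(\mu_1)_3,(\mu_2)_3\big)=0.$$
By (9), this forces $\mu_1=\mu_2=0$. So there are no nonzero multipliers. Replacing $A$ by $A\times\mathbb R^{k-3}$ and $\Phi$ by $(\Phi,0)$, we conclude that *the rule of Theorem 3.9 holds for all finite families of closed subsets of $\mathbb R^k$ if and only if $k\le2$.*

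The error bound already fails for the single constraint $\Phi(s,t)\in A$, which satisfies (4) by (9). Indeed, at $z_j=(\tfrac32\cdot4^{-j},0)$ we have $d_\Omega(z_j)\ge\|z_j\|/3$, whereas $d_A(\Phi(z_j))\le a_j=o(\|z_j\|)$. We do not know whether the multiplier rule itself can fail when one set lies in $\mathbb R^3$ and all the others are planar.

The second example is due to Treiman [15]; see also [10, Example 4.3]. It shows that $N_M$ cannot be replaced by $N_l$ in Theorem 3.9, even in the plane.

**Example 4.2.** Minimize $x$ subject to
$$x^2+(y+2)^2=4,\qquad(x,y)\in A:=\mathbb B((0,1),1)\cup\mathbb B((0,-1),1).$$
The origin is the only feasible point. The function $d_A$ is differentiable there with gradient zero, so $N_l(A;0)=\{0\}$. The gradients $(1,0)$ and $(0,4)$ of the objective and the equality are linearly independent. Hence the rule with $N_l$ has no nonzero multipliers.

## 5. M-stationary conditions for nonsmooth MPECs and planar constraints

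Let $\mathcal C_1,\dots,\mathcal C_l$ be arbitrary closed subsets of $\mathbb R^2$. We consider
$$\min f(z)\quad\text{subject to}\quad g(z)\le0,\quad h(z)=0,\quad(G_i(z),H_i(z))\in\mathcal C_i,\quad i=1,\dots,l,\tag{11}$$
where $f,g,h,G,H$ are locally Lipschitz maps from $\mathbb R^n$ to $\mathbb R,\mathbb R^m,\mathbb R^p,\mathbb R^l,\mathbb R^l$, respectively.

The MPEC of [10] is the case $\mathcal C_i=\mathcal C$. Other choices include $\{ab=0\}$ for switching constraints, $\{b\ge0,\ ab\le0\}$ for vanishing constraints, and any closed graph of a multifunction on $\mathbb R$. One may also take the epigraph of a lower semicontinuous function of one variable. With an auxiliary variable, this admits non-Lipschitz objective terms such as $|G_i(z)|^{1/2}$.

**Theorem 5.1.** *Let $\bar z$ be a local minimizer of* (11). *Then there are $\lambda^f\ge0$, $\lambda^g\in\mathbb R^m_+$, $\lambda^h\in\mathbb R^p$ and $\lambda^G,\lambda^H\in\mathbb R^l$, not all zero, such that*
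$$0\in\partial_l\big(\lambda^ff+\langle\lambda^g,g\rangle\big)(\bar z)+\partial_\diamond\big(\langle\lambda^h,h\rangle-\langle\lambda^G,G\rangle-\langle\lambda^H,H\rangle\big)(\bar z),\tag{12}$$
$$\langle\lambda^g,g(\bar z)\rangle=0,\qquad-(\lambda_i^G,\lambda_i^H)\in N_M\big(\mathcal C_i;(G_i(\bar z),H_i(\bar z))\big),\quad i=1,\dots,l.\tag{13}$$

**Proof.** Apply Theorem 3.9 to the constraints $h_j(z)\in\{0\}\subseteq\mathbb R$ and $(G_i(z),H_i(z))\in\mathcal C_i\subseteq\mathbb R^2$. □

In particular, [10, Theorem 5.3] holds without (DIP).

**Corollary 5.2.** *Let $\mathcal C_i=\mathcal C$ for all $i$. At every local minimizer $\bar z$ of* (11) *there are multipliers, not all zero, with $\lambda^f\ge0$, $\lambda^g\ge0$, $\langle\lambda^g,g(\bar z)\rangle=0$ and*
$$0\in\lambda^f\partial_\diamond f(\bar z)+\sum_j\lambda_j^g\partial_\diamond g_j(\bar z)+\sum_j\lambda_j^h\partial_\diamond h_j(\bar z)-\sum_i\big[\lambda_i^G\partial_\diamond G_i(\bar z)+\lambda_i^H\partial_\diamond H_i(\bar z)\big].$$
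*Here $\lambda_i^G=0$ if $G_i(\bar z)>0$, and $\lambda_i^H=0$ if $H_i(\bar z)>0$. If $G_i(\bar z)=H_i(\bar z)=0$, then $\lambda_i^G\lambda_i^H=0$ or both multipliers are positive.*

**Proof.** In (12), use $\partial_l\subseteq\partial_\diamond$ and the sum and scalar rules for $\partial_\diamond$. The cone $N_M(\mathcal C;(a,b))$ equals $\{0\}\times\mathbb R$ if $a>0$ and $\mathbb R\times\{0\}$ if $b>0$. At the origin it is the union of these two lines with $\mathbb R^2_-$ [11]. So (13) gives the sign conditions. □

We turn to KKT conditions. As in [3, 10], call (11) *calm* at $\bar z$ if, for some $c>0$,
$$f(\bar z)\le f(z)+c\|q\|$$
whenever $(z,q)$ is near $(\bar z,0)$ and $z$ is feasible after the constant vector $q$ is added to $(g,h,G,H)$. Case (b) below refines [10, Theorem 5.8] by the same penalty idea. Case (a) requires neither calmness nor (DIP).

**Theorem 5.3.** *Let $\bar z$ be a local minimizer of* (11), *and assume one of the following:*

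(a) *no nonzero multiplier with $\lambda^f=0$ and $\lambda^g\ge0$ satisfies* (12) *and* (13);

(b) *the problem is calm at $\bar z$.*

*Then* (12) *and* (13) *hold with $\lambda^f=1$, $\lambda^g\ge0$ and $N_l$ in place of $N_M$. The same multipliers satisfy*
$$0\in\partial_l\big(f+\langle\lambda^g,g\rangle+\langle\lambda^h,h\rangle-\langle\lambda^G,G\rangle-\langle\lambda^H,H\rangle\big)(\bar z).$$

**Proof.** Write (11) in the form $(P)$, as in the proof of Theorem 5.1.

Assumption (a) implies (4). Theorems 3.3, 3.6 and 3.8 then give nonzero multipliers that satisfy (7) and (8), with $\mu_i\in N_l(D_i;\bar y_i)$. By (a) again, $\lambda_0>0$, and we divide by it.

Under (b), discard the inactive inequalities. For $z$ near $\bar z$, choose a smallest perturbation $q$ that makes $z$ feasible. Calmness gives
$$f(z)-f(\bar z)+c\sum_j\max\{g_j(z),0\}+c\sum_id_{D_i}(F_i(z))\ge0.$$
Apply Lemma 3.7 with $\omega(a)=a_0+c\sum_{j\ge1}\max\{a_j,0\}$, for which $\partial_M\omega(0)=\{1\}\times[0,c]^m$. □

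The last example is an MPEC that satisfies (a), but neither (DIP) nor calmness.

**Example 5.4.** Let $z=(x,u)\in\mathbb R^2$. Impose the single constraint $(G,H)\in\mathcal C$, and take
$$f=u-x^2-x^4,\qquad G=u-\max\{-x^2,\min\{u,x^2\}\}-x^4,\qquad H=x.$$
The inequality $G\ge0$ is equivalent to $f\ge0$, so the origin is a minimizer. The functions $G$ and $H$ are differentiable there, with gradients $(0,1)$ and $(1,0)$. Hence (a) holds, and the KKT multipliers are $\lambda^G=1$, $\lambda^H=0$.

For $x>0$, the point $(x,0)$ becomes feasible when $x^4$ is added to $G$, while $f(x,0)\le-x^2$. So the problem is not calm. Since $f$ is $2$-Lipschitz near the origin, the distance from $(x,0)$ to the feasible set is at least $x^2/2$ for small $x$. Thus (3) fails without its remainder.

The sets to which [10, Theorem 5.3] applies (DIP) are $\{G(z)=\xi\}$, $\{H(z)=\eta\}$ and $\mathbb R^2\times\mathcal C$, in the variables $(z,\xi,\eta)$. The point $(x,0,-x^4,x)$ lies in the first two and at distance $x^4$ from the third. Its distance from their intersection is at least $x^2/2$. So (DIP) fails too.

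Finally, $\nabla G(x,0)\to0$ as $x\to0$ with $x\ne0$, and hence $0\in\partial_M(-G)(0)$. The Fritz John condition with Mordukhovich subdifferentials therefore holds at the origin for every objective, with $\lambda^f=\lambda^H=0$ and $\lambda^G=1$. In contrast, for the objective $-x-u$, inclusion (12) forces $\lambda^G=\lambda^H=-\lambda^f$, and the sign conditions then force all three to vanish. So Theorem 5.1 correctly excludes the origin as a minimizer for that objective.

## References

[1] A. Bressan: On the intersection of a Clarke cone with a Boltyanskii cone, SIAM J. Control Optim. 45 (2007) 2054–2064.

[2] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, P. R. Wolenski: Nonsmooth Analysis and Control Theory, Springer, New York (1998).

[3] M. L. Flegel, C. Kanzow: On M-stationary points for mathematical programs with equilibrium constraints, J. Math. Anal. Appl. 310 (2005) 286–302.

[4] H. Halkin: Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974) 229–236.

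[5] F. Harder: New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints, arXiv:2109.01623 (2021).

[6] A. D. Ioffe: A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints, Math. Program. 58 (1993) 137–145.

[7] Z.-Q. Luo, J.-S. Pang, D. Ralph: Mathematical Programs with Equilibrium Constraints, Cambridge University Press, Cambridge (1996).

[8] P. Michel, J.-P. Penot: A generalized derivative for calm and stable functions, Differ. Integral Equ. 5 (1992).

[9] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation I, II, Springer, Berlin (2006).

[10] N. Movahedian, S. Nobakhtian: Nondifferentiable multiplier rules for optimization problems with equilibrium constraints, J. Convex Anal. 16 (2009) 187–210.

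[11] J. V. Outrata: Optimality conditions for a class of mathematical programs with equilibrium constraints, Math. Oper. Res. 24 (1999) 627–644.

[12] R. T. Rockafellar: Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, Nonlinear Anal. 3 (1979) 145–154.

[13] R. T. Rockafellar, R. J.-B. Wets: Variational Analysis, Springer, Berlin (1998).

[14] H. J. Sussmann: On the validity of the transversality condition for different concepts of tangent cone to a set, Proc. 45th IEEE Conference on Decision and Control (2006).

[15] J. S. Treiman: The linear nonconvex generalized gradient and Lagrange multipliers, SIAM J. Optim. 5 (1995) 670–680.

[16] J. S. Treiman: Lagrange multipliers for nonconvex generalized gradients with equality, inequality, and set constraints, SIAM J. Control Optim. 37 (1999) 1313–1329.

[17] J. J. Ye: Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity, SIAM J. Control Optim. 39 (2001) 1441–1460.

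[18] J. J. Ye: Nondifferentiable multiplier rules for optimization and bilevel optimization problems, SIAM J. Optim. 15 (2004) 252–274.

[19] J. J. Ye: Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints, J. Math. Anal. Appl. 307 (2005) 350–369.

[20] J. J. Ye, J. Zhang: Enhanced Karush–Kuhn–Tucker conditions for mathematical programs with equilibrium constraints, J. Optim. Theory Appl. 163 (2014) 777–794.
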